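# Submodular Optimization on Interval Graphs with Reverse-Order Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the maximization of a non-negative submodular function $f$, with $f(\emptyset)=0$ and given by a value oracle, over the independent sets of an interval graph. Moseley and Sviridenko obtained a randomized $.188$-approximation by building the rounding scheme into the objective of the continuous greedy algorithm.

We give a short, self-contained proof of their theorem in which optimization and rounding stay separate. The rounding scans the intervals from left to right, while its analysis adds up marginal values from right to left. Each decision is then independent of the marginal value credited to it. The same proof improves the expected approximation ratio to $1/5$.

**Keywords and phrases** Submodular maximization, interval graphs, contention resolution, randomized rounding

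## 1 Introduction

A function $f$ on the subsets of an $n$-element universe $U$ is *submodular* if $f(A\cup\{i\})-f(A)\ge f(B\cup\{i\})-f(B)$ whenever $A\subseteq B\subseteq U$ and $i\notin B$. It need not be *monotone*, so adding an element may lower its value. Under an *interval constraint*, the elements are intervals on the line, and a set is *feasible* if its members are pairwise disjoint. The task is to find a feasible set whose value is close to the maximum, denoted $\mathrm{OPT}$.

**Continuous Greedy and Contention Resolution.** The usual approach has two steps. Step (1) finds a fractional solution $y$ with a large multilinear extension $F(y)$. This is the expected value of a sample that contains each element $i$ independently with probability $y^i$. Step (2) draws such a sample and makes it feasible with a contention resolution scheme [4].

For step (1), the measured continuous greedy algorithm of Feldman, Naor and Schwartz [7], stopped at time $b\le 1$, achieves $F(y)\ge(be^{-b}-o(1))\mathrm{OPT}$. For step (2), Feldman [6] gave a scheme for intervals that retains an $e^{-b}$ fraction of this value. The best choice of $b$ gives $\frac1{2e}\simeq .1839$.

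Moseley and Sviridenko [12] reached $.188$ by merging the two steps, so that the greedy algorithm optimizes the expected value after rounding. Their analysis tracks how each greedy step changes the outcome of the rounding. It uses fourteen lemmas and claims, the rounding theorem of [4], and a differential equation solved by computer. We know of no other proof of their bound. Later algorithms of Chekuri and Quanrud [3] cover more general graphs, and on interval graphs they give $\frac1{2e}$ and $\frac{1}{3+2\sqrt2}\simeq .1716$.

**Reverse-Order Marginals.** This paper leaves step (1) unchanged and replaces the factor $e^{-b}$ in step (2) by the larger factor $\frac1{1+b}$. The rounding rule is familiar from online allocation with linear objectives. It is Alaei's rule for a single item [1], applied to a reusable resource as in Dickerson et al. [5]. It scans the intervals by start point and selects each interval $i$ with probability exactly $\frac{y^i}{1+b}$.

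The rounding theorem of [4] does not cover this rule. That theorem needs a *monotone* scheme, in which enlarging the sample never helps an element survive, and the online versions in [8] make related assumptions. Here an extra interval can block a second interval and so free a third. Our observation, Lemma 2, is that a sequential scheme with exact selection probabilities does not need to be monotone.

### 1.1 Application of Reverse-Order Marginals

The following theorem contains Theorem 1 of [12].

▶ **Theorem 1.** *Let $f$ be a non-negative, possibly non-monotone, submodular function with $f(\emptyset)=0$, given by a value oracle. Under an interval constraint, a randomized polynomial-time algorithm returns a feasible set $S$ with $\mathbb E[f(S)]\ge\frac15\mathrm{OPT}$. In particular, it is a $.188$-approximation algorithm.*

**Overview of the Analysis.** Whether interval $i$ is selected depends only on the coins of intervals $1,\dots,i$. Credit $i$ with its marginal value with respect to the sampled intervals among $i+1,\dots,n$. The decision and the credit use disjoint coins, so the expectation of their product factors. The rounding therefore retains a $\frac1{1+b}$ fraction of $F(y)$. At $b=\frac12$ the two steps together give
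$$\frac23\cdot\frac1{2\sqrt e}=\frac1{3\sqrt e}>.202,$$
less a small discretization error.

Comparing a set with a sample through telescoping marginals comes from [4], where it is combined with the FKG inequality and a pruning step. Neither is needed here. The use of opposite orders was suggested by the stack algorithms of [11, 3], which compute marginals in one direction and select in the other. We are not aware of an earlier statement of Lemma 2.

A reader who accepts the guarantee of [7] needs only Lemmas 2 and 5. The other proofs reproduce that guarantee, following [7] and including the sampling errors, so that no result on submodular maximization is assumed.

## 2 Preliminaries

Let $U=\{1,\dots,n\}$, let $f$ be as in Theorem 1, and fix an optimal solution $O$. For a set function $g$, write $g_A(i)=g(A\cup\{i\})-g(A)$. For a vector $y$, write $y(A)$ for the sum of its entries over $A$. Singletons are feasible, so submodularity gives
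$$0\le f(A)\le\sum_{i\in A}f(\{i\})\le n\,\mathrm{OPT}\qquad\text{for all }A\subseteq U. \tag{1}$$

Let $r_1,\dots,r_n$ be independent and uniform on $[0,1)$. For $y\in[0,1]^n$, define $R(y)=\{i: r_i<y^i\}$ and $F(y)=\mathbb E[f(R(y))]$.

▶ **Lemma 2.** *Let $g:2^U\to\mathbb R$ be submodular, let $y\in[0,1]^n$ and $c\in[0,1]$, and let $R=R(y)$. Let $S\subseteq R$ be a random set such that, for every $i$, the event $i\in S$ is determined by $r_1,\dots,r_i$ and has probability exactly $cy^i$. Then*
$$\mathbb E[g(S)]-g(\emptyset)\ \ge\ c\,\big(\mathbb E[g(R)]-g(\emptyset)\big).$$

**Proof.** Write $A_{>i}=A\cap\{i+1,\dots,n\}$ and $X_i=g_{R_{>i}}(i)$. Insert the elements of $R$, and those of $S$, in decreasing order of index. This gives
$$g(R)-g(\emptyset)=\sum_{i\in R}X_i,\qquad g(S)-g(\emptyset)=\sum_{i\in S}g_{S_{>i}}(i)\ge\sum_{i\in S}X_i,$$
where the inequality uses submodularity and $S_{>i}\subseteq R_{>i}$. The variable $X_i$ is determined by $r_{i+1},\dots,r_n$. It is therefore independent of the event $i\in S$ and of the event $i\in R$. Taking expectations,
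$$\mathbb E[g(S)]-g(\emptyset)\ \ge\ \sum_{i}cy^i\,\mathbb E[X_i]\ =\ c\,\big(\mathbb E[g(R)]-g(\emptyset)\big).\qquad ◀$$

Some of the numbers $\mathbb E[X_i]$ may be negative. This is why the lemma asks for exact probabilities rather than lower bounds.

The lemma also yields the standard inequality used to handle non-monotone functions [7, 2].

▶ **Corollary 3.** *If $0\le y^i\le\alpha\le1$ for all $i$, then $\mathbb E[f(R(y)\cup O)]\ge(1-\alpha)\mathrm{OPT}$.*

**Proof.** The case $\alpha=0$ is immediate. Otherwise apply Lemma 2 to $g(A)=f(A\cup O)$ and the vector $y/\alpha$, with $S=R(y)$ and $c=\alpha$. Since $g\ge0$, this gives $\mathbb E[g(S)]\ge(1-\alpha)g(\emptyset)$. ◀

## 3 Non-Monotone Maximization under an Interval Constraint

Element $i$ is a non-empty interval $(s_i,d_i]$. Number the intervals so that $s_1\le\dots\le s_n$, and let $E_i$ be the set of intervals $j<i$ that intersect $i$. Every $j\in E_i$ satisfies $s_j\le s_i<d_j$, so any two members of $E_i$ intersect. Hence
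$$|I\cap E_i|\le1\qquad\text{for every feasible set $I$ and every $i$.}\tag{2}$$

**The Algorithm.** Fix a rational constant $b\in(0,1]$ and an integer $T\ge2$, and set $\delta=b/T$. Theorem 1 will use $b=\frac12$ and $T=1000n^3$.

---

**Algorithm 1**

*Phase 1 (measured continuous greedy).* Set $y_0=0$. For $t=0,\dots,T-1$:

1. Draw $T^2$ fresh independent copies of $R(y_t)$. For each $i$, let $\hat w_i$ be the average of $f_R(i)$ over these copies $R$.
2. Find a feasible set $I$, possibly empty, that maximizes $\hat w(I)$.
3. Set $y_{t+1}^i=y_t^i+\delta(1-y_t^i)$ for $i\in I$, and $y_{t+1}^i=y_t^i$ for $i\notin I$.

*Phase 2 (rounding).* Set $y=y_T$ and $S=\emptyset$, and draw fresh $r_1,\dots,r_n$. For $i=1,\dots,n$, add $i$ to $S$ if
$$S\cap E_i=\emptyset\qquad\text{and}\qquad r_i<p_i:=\frac{y^i}{1+b-y(E_i)}.$$
Output $S$.

---

Line 2 is weighted interval scheduling, which the textbook dynamic program solves [10]. The running time is therefore polynomial in $T$ and the input size.

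### 3.1 Analysis

The first lemma bounds the fractional solution.

▶ **Lemma 4.** *In every execution, $0\le y_t^i\le1-(1-\delta)^t$ and $y_t(E_i)\le t\delta\le b$ for all $i$ and all $0\le t\le T$.*

**Proof.** Each iteration multiplies $1-y_t^i$ by either $1$ or $1-\delta$. By (2), it raises at most one entry in $E_i$, and by at most $\delta$. ◀

The next lemma analyzes the rounding.

▶ **Lemma 5.** *Fix the vector $y=y_T$ produced by Phase 1. Then $S$ is feasible and $\mathbb E[f(S)]\ge\frac{F(y)}{1+b}$.*

**Proof.** An interval is added only if it meets no earlier member of $S$, so $S$ is feasible. Lemma 4 gives $0\le p_i\le y^i$, so $S\subseteq R(y)$. By construction, the event $i\in S$ is determined by $r_1,\dots,r_i$.

We show by induction on $i$ that $\mathbf{Pr}[i\in S]=\frac{y^i}{1+b}$. The events $j\in S$ for $j\in E_i$ are disjoint by (2), and they are determined by $r_1,\dots,r_{i-1}$. Therefore
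$$\mathbf{Pr}[i\in S]=p_i\Big(1-\sum_{j\in E_i}\mathbf{Pr}[j\in S]\Big)=p_i\Big(1-\frac{y(E_i)}{1+b}\Big)=\frac{y^i}{1+b}.$$
Now apply Lemma 2 with $g=f$ and $c=\frac1{1+b}$. ◀

The last ingredient is the usual progress bound for measured continuous greedy [7]. Section 4 proves it.

▶ **Lemma 6.** *For $0\le t<T$,*
$$\mathbb E[F(y_{t+1})\mid y_t]\ \ge\ (1-\delta)F(y_t)+\Big(\delta(1-\delta)^t-\frac{2n^3}{T^2}\Big)\mathrm{OPT}.$$

**Proof of Theorem 1.** Take expectations in Lemma 6 and unroll the recurrence from $F(y_0)=0$:
$$\mathbb E[F(y_T)]\ \ge\ \sum_{t=0}^{T-1}(1-\delta)^{T-1-t}\Big(\delta(1-\delta)^t-\frac{2n^3}{T^2}\Big)\mathrm{OPT}\ \ge\ \Big(b(1-\delta)^{T-1}-\frac{2n^3}{T}\Big)\mathrm{OPT}.$$
Since $\frac1{1-\delta}=1+\frac b{T-b}\le e^{b/(T-1)}$, we have $(1-\delta)^{T-1}\ge e^{-b}$. Lemma 5 then gives
$$\mathbb E[f(S)]\ \ge\ \frac{be^{-b}-2n^3/T}{1+b}\,\mathrm{OPT}.$$
For $b=\frac12$ and $T=1000n^3$, the coefficient is at least $\frac23(.303-.002)>\frac15$. ◀

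## 4 Proof of Lemma 6

Fix $y_t$. Let $R$ be a copy of $R(y_t)$ that is independent of the algorithm's samples, and let $w_i=\mathbb E[f_R(i)]$.

First, the optimal solution has large weight. By submodularity, and then by Corollary 3 and Lemma 4,
$$w(O)\ \ge\ \mathbb E[f(R\cup O)-f(R)]\ \ge\ (1-\delta)^t\,\mathrm{OPT}-F(y_t).\tag{3}$$

Second, the chosen set $I$ has nearly as much weight. By (1), $|f_R(i)|\le n\,\mathrm{OPT}$. So the average $\hat w_i$ has mean $w_i$ and standard deviation at most $n\,\mathrm{OPT}/T$, which also bounds $\mathbb E|\hat w_i-w_i|$. From $\hat w(I)\ge\hat w(O)$ we get $w(I)\ge w(O)-\sum_{i\in U}|\hat w_i-w_i|$. Hence
$$\mathbb E[w(I)]\ \ge\ w(O)-\frac{n^2}{T}\,\mathrm{OPT}.\tag{4}$$

Third, the update gains nearly $\delta w(I)$. Fix $I$, and let $J$ contain each element of $I$ with probability $\delta$, independently of the other elements and of $R$. Then $R\cup J$ is distributed as $R(y_{t+1})$. We have $\mathbf{Pr}[J=\emptyset]\ge1-|I|\delta$, and $\mathbf{Pr}[J=\{i\}]\ge\delta-n\delta^2$ for each $i\in I$. Since $f\ge0$, the outcomes with $|J|\ge2$ can be dropped:
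$$\begin{aligned}
F(y_{t+1})&\ \ge\ (1-|I|\delta)F(y_t)+(\delta-n\delta^2)\sum_{i\in I}\mathbb E[f(R\cup\{i\})]\\
&\ \ge\ F(y_t)+\delta\,w(I)-n^3\delta^2\,\mathrm{OPT}.
\end{aligned}\tag{5}$$
The second line uses $\mathbb E[f(R\cup\{i\})]=F(y_t)+w_i$ for the main term and (1) for the error term.

Take the expectation of (5) over $I$ and substitute (4) and (3). Since $\delta\le1/T$, the total error is
$$\Big(\frac{\delta n^2}{T}+n^3\delta^2\Big)\mathrm{OPT}\ \le\ \frac{2n^3}{T^2}\,\mathrm{OPT},$$
which proves the lemma. ◀

## 5 Conclusion

The $.188$ bound for interval constraints, and in fact $1/5$, follows from the ordinary two-step method once marginal values are summed in the order opposite to the rounding. The proof uses only two facts about intervals: an ordering that satisfies (2), and a polynomial-time algorithm for maximum weight independent set. Chordal graphs have both [9], so Theorem 1 holds for them with the same proof. A natural question is whether the contention resolution extensions of [12], applied to the rounding rule used here, give a better ratio.
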